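# A Short Proof of a Corrected Error Bound for Refined Nyström Based Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Li, Yang, Zhang and Jin (2016), which bounds the error of the sparse-regularized dual solution of a Nyström based kernel SVM. The theorem cannot be proved at its printed strength, because it is false. It fails for both the hinge loss and the squared hinge loss, and for the hinge loss no constant factor repairs it. We give a short, self-contained proof of a corrected bound, which has one additional term in the denominator. In other respects the corrected bound is stronger: it holds for every choice of landmarks among the training points, its condition on their number has no logarithm, and its dependence on the tail eigenvalue is milder. The proof consists of a subgradient inequality, a trace estimate and a second-moment computation. It also gives the printed bound unchanged whenever the rank parameter is less than sixteen times the number of support vectors.

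---

The Nyström method (Williams and Seeger, 2001) makes kernel SVM affordable on large data by projecting all examples onto the span of a few landmark points. Support vectors are good landmarks, but they are unknown before training. Li et al. (2016) therefore estimate the dual solution first, from a Nyström problem with an $\ell_1$ penalty, and then draw new landmarks according to the estimate. Their Theorem 1 bounds the error of this estimate with high probability, under a coherence condition and a sparse eigenvalue condition.

In this paper, we observe that the analysis needs no concentration inequality. The coherence condition covers every principal submatrix of a given order, including the one formed by the landmarks and the support of a sparse vector. In that submatrix the few indices that are not landmarks carry little of the dominant eigenspace, however the landmarks were chosen. The eigenvalue condition, in contrast, is too weak. It concerns sparse vectors, whereas the error vector is only approximately sparse, and the cost of passing from one to the other is missing from the printed bound.

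Our contributions are two: (i) an elementary proof of a corrected, deterministic form of the theorem; and (ii) counterexamples showing that a correction is unavoidable.

## Related Work

We discuss earlier work on dual recovery, the Nyström method and restricted eigenvalues, and indicate what we take from each.

The only earlier argument for the theorem that we know is that of Li et al. (2016). Its two lemmas are proved in a supplement, which we have not seen, and we rely on neither. The closest precursor is Yang et al. (2015), who analyzed the same penalty for randomized dimensionality reduction. Our Lemma 1 is the first step of both papers and goes back to the analysis of the Lasso (Bickel et al., 2009). Xu et al. (2015) studied the Nyström method for sparse kernel regression under a restricted eigenvalue condition.

Gittens (2011) bounded the Nyström error by combining a structural inequality of Halko et al. (2011) with a matrix Chernoff bound for sampling without replacement. The constants of Li et al. match an application of his result to submatrices, followed by a union bound. Our Lemma 2 replaces these tools with a direct proof of the case of the structural inequality that we need. Controlling the discarded columns by the sum of their leverage scores is an idea from deterministic column selection (Papailiopoulos et al., 2014).

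Our Lemma 3 is the transfer principle of Oliveira (2013, Lemma 5.1), and we reproduce his proof by Maurey's empirical method. It is known in regression that injectivity on sparse vectors does not suffice for $\ell_1$ recovery (Raskutti et al., 2009). Our first counterexample realizes this phenomenon in an SVM satisfying the coherence condition. The second uses the matrices of DeVore (2007).

## The Problem and the Corrected Bound

### Preliminaries and Motivation

Consider examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, with positive semi-definite kernel matrix $K$, and fix $\lambda>0$. The loss is the hinge loss or the squared hinge loss. The sum of the convex conjugates of the losses is

$$\phi(\alpha)=\sum_{i=1}^n y_i\alpha_i+\frac\mu2\|\alpha\|_2^2 .$$

For the hinge loss, $\mu=0$ and the domain is $-1\le y_i\alpha_i\le0$. For the squared hinge loss, $\mu=1/2$ and the domain is $y_i\alpha_i\le0$. We set $\phi=+\infty$ outside the domain.

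The landmarks are indexed by a set $\mathcal L\subset[n]$ of size $m$, and the Nyström approximation is $\widehat K=K_{*\mathcal L}K_{\mathcal L\mathcal L}^\dagger K_{\mathcal L*}$. Put

$$G=K/n,\qquad \widehat G=\widehat K/n,\qquad E=G-\widehat G .$$

If $G=\Phi^\top\Phi$, then $\widehat G=\Phi^\top\Pi\Phi$, where $\Pi$ is the orthogonal projection onto the span of the landmark columns of $\Phi$. Hence $0\preceq E\preceq G$, and the rows and columns of $E$ indexed by $\mathcal L$ vanish.

After multiplication by $-\lambda n$, the original and the sparse-regularized dual problems read

$$\alpha_*\in\arg\min_\alpha\ \lambda\phi(\alpha)+\tfrac12\alpha^\top G\alpha, \tag{1}$$

$$\widetilde\alpha_*\in\arg\min_\alpha\ \lambda\phi(\alpha)+\tfrac12\alpha^\top\widehat G\alpha+\lambda\tau\|\alpha\|_1 . \tag{2}$$

Let $\mathcal S$ be the support of $\alpha_*$, with $s=|\mathcal S|\ge1$ and $m+16s\le n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, and define the sparse eigenvalue

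$$\gamma(r)=\min_{1\le\|v\|_0\le r}\frac{v^\top Gv}{\|v\|_2^2}.$$

(The printed definition omits the square. Without it the infimum would be zero, although it is stated to be positive.)

For $\Omega\subset[n]$, let $P^\Omega$ be the orthogonal projection onto the span of the top $k$ eigenvectors of $K_{\Omega\Omega}$, with ties broken in any fixed way. The coherence is

$$\tau_k(m,16s)=\frac{m+16s}{k}\max_{|\Omega|=m+16s}\ \max_{i\in\Omega}P^\Omega_{ii}.$$

The statement in question is the following.

**Claim** (Li et al., 2016, Theorem 1). *Suppose that, for some $k$ and $\delta\in(0,1)$,*

$$\tau\ge\frac2{\lambda n}\sum_{i=1}^n|[\alpha_*]_i|\,\|\widehat K_{*i}-K_{*i}\|_\infty, \tag{3}$$

$$\lambda\mu+2\gamma(16s)\ge(6+64s/m)\lambda_{k+1}, \tag{4}$$

$$m\ge8k\tau_k(m,16s)\big(16s\log d+\log(k/\delta)\big). \tag{5}$$

*Then, with probability $1-\delta$ over uniformly sampled landmarks,*

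$$\|\widetilde\alpha_*-\alpha_*\|_2\le\frac{1.5\lambda\sqrt s\,\tau}{\lambda\mu+2\gamma(16s)-(6+64s/m)\lambda_{k+1}}. \tag{6}$$

### A Theoretical Analysis

We prove three lemmas and then collect the outcome in a theorem. In place of (5) we need only

$$m\ge64\,sk\,\tau_k(m,16s), \tag{7}$$

which follows from (5) for every $d\ge2$, since $128\log2>64$. Define

$$\mathcal C=\{v:\|v_{\mathcal S^c}\|_1\le3\|v_{\mathcal S}\|_1\},\qquad \rho=\min_{0\ne v\in\mathcal C}\frac{v^\top Gv}{\|v\|_2^2},\qquad D=\max_iG_{ii}.$$

Thus $\rho$ is the restricted eigenvalue over the cone of Bickel et al. (2009), and $D=1/n$ for the RBF kernel. Every $v\in\mathcal C$ satisfies $\|v\|_1\le4\|v_{\mathcal S}\|_1\le4\sqrt s\|v\|_2$. Write $h=\widetilde\alpha_*-\alpha_*$.

**Lemma 1.** *Under (3), we have $h\in\mathcal C$ and*

$$\lambda\mu\|h\|_2^2+h^\top\widehat Gh\le1.5\lambda\sqrt s\,\tau\|h\|_2 .$$

*Proof.* By optimality, $-G\alpha_*\in\lambda\partial\phi(\alpha_*)$ and $-\widehat G\widetilde\alpha_*-\lambda\tau g\in\lambda\partial\phi(\widetilde\alpha_*)$ for some $g\in\partial\|\widetilde\alpha_*\|_1$. Since $h=\widetilde\alpha_*$ on $\mathcal S^c$, we have $h^\top g\ge\|h_{\mathcal S^c}\|_1-\|h_{\mathcal S}\|_1$. By (3), $\|E\alpha_*\|_\infty\le\lambda\tau/2$. The $\mu$-strong convexity of $\phi$ now gives

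$$0\le\lambda\mu\|h\|_2^2+h^\top\widehat Gh\le h^\top E\alpha_*-\lambda\tau h^\top g\le\frac{\lambda\tau}2\big(3\|h_{\mathcal S}\|_1-\|h_{\mathcal S^c}\|_1\big).$$

This proves the inequality, and also $h\in\mathcal C$ when $\tau>0$.

If $\tau=0$, the display gives $h=0$ for the squared hinge loss and $\widehat Gh=0$ for the hinge loss. In the latter case $\alpha_*$ also solves (2), because $E\alpha_*=0$, and so $\phi(\widetilde\alpha_*)=\phi(\alpha_*)$. As $\phi=-\|\cdot\|_1$ on its domain, $\|h_{\mathcal S^c}\|_1\le\|h_{\mathcal S}\|_1$. ∎

It remains to bound $h^\top\widehat Gh=h^\top Gh-h^\top Eh$ from below. We first treat $E$ on sparse vectors. Since $E$ ignores the landmark coordinates, we may choose them so as to cancel the dominant eigenvectors.

**Lemma 2.** *Under (7), for every $\mathcal L$ and every $v$ with $\|v\|_0\le16s$,*

$$v^\top Ev\le\tfrac43\lambda_{k+1}\|v\|_2^2 .$$

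*Proof.* Choose $T\subset[n]\setminus\mathcal L$ of size $16s$ so that $\Omega=\mathcal L\cup T$ contains the support of $v$. Let $Q=I-P^\Omega$. By (7),

$$\operatorname{tr}P^\Omega_{TT}\le\frac{16s\,k\,\tau_k(m,16s)}{m+16s}\le\frac14,$$

so $Q_{TT}\succeq\frac34I$. The vector $u=Q_{*T}Q_{TT}^{-1}v_T\in\mathbb R^\Omega$ satisfies

$$u_T=v_T,\qquad P^\Omega u=0,\qquad \|u\|_2^2=v_T^\top Q_{TT}^{-1}v_T\le\tfrac43\|v\|_2^2 .$$

Extended by zeros, $u$ differs from $v$ only on $\mathcal L$. Therefore

$$v^\top Ev=u^\top Eu\le u^\top Gu\le\lambda_{k+1}\|u\|_2^2 .$$

The last step holds because $u$ is orthogonal to the top $k$ eigenvectors of $G_{\Omega\Omega}$, whose other eigenvalues are at most $\lambda_{k+1}$ by Cauchy interlacing. ∎

Next, we pass from sparse vectors to the cone.

**Lemma 3** (after Oliveira, 2013). *Let $H$ be symmetric, with all $H_{ii}\le b$ and with $z^\top Hz\ge0$ whenever $\|z\|_0\le16s$. Then $v^\top Hv\ge-\frac{16}{15}b\|v\|_2^2$ for all $v\in\mathcal C$.*

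*Proof.* Note that $b\ge0$. Put $r=16s$ and normalize $\|v\|_1=1$, so that $r\|v\|_2^2\ge1$. Let $z$ be the sum of $r$ independent vectors, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. Each summand has mean $v$, and $\|z\|_0\le r$. Hence

$$0\le\mathbb E[z^\top Hz]\le r(r-1)\,v^\top Hv+rb .$$

It follows that $v^\top Hv\ge-\frac b{r-1}\ge-\frac r{r-1}b\|v\|_2^2$, and $r\ge16$. ∎

Under (7), Lemma 2 allows us to take $H=\frac43\lambda_{k+1}I-E$ and $b=\frac43\lambda_{k+1}$. For $v\in\mathcal C$ this gives

$$v^\top Ev\le\tfrac{31}{15}\cdot\tfrac43\lambda_{k+1}\|v\|_2^2\le3\lambda_{k+1}\|v\|_2^2 . \tag{8}$$

Taking instead $H=G-\gamma(16s)I$ and $b=D-\gamma(16s)$ gives

$$\rho\ge\tfrac{31}{15}\gamma(16s)-\tfrac{16}{15}D\ge2\gamma(16s)-\tfrac{16}{15}D . \tag{9}$$

**Theorem 1.** *Let $\mathcal L$ be any set of $m$ landmarks, let $\alpha_*$ and $\widetilde\alpha_*$ be any solutions of (1) and (2), and assume (3). Each bound below holds whenever its denominator is positive.*

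*(a) Under (7),*

$$\|\widetilde\alpha_*-\alpha_*\|_2\le\frac{1.5\lambda\sqrt s\,\tau}{\lambda\mu+\rho-3\lambda_{k+1}}, \tag{10}$$

*and consequently*

$$\|\widetilde\alpha_*-\alpha_*\|_2\le\frac{1.5\lambda\sqrt s\,\tau}{\lambda\mu+2\gamma(16s)-3\lambda_{k+1}-\frac{16}{15}D}. \tag{11}$$

*(b) With no coherence condition, the printed bound (6) holds if $\gamma(16s)\le(3+32s/m)\lambda_{k+1}$. In particular, it holds for every $k<16s$.*

*Proof.* Since $h\in\mathcal C$, (8) gives $h^\top\widehat Gh\ge(\rho-3\lambda_{k+1})\|h\|_2^2$. Lemma 1 then yields (10), and (9) yields (11).

In (b), the denominator of (6) is at most $\lambda\mu$, so Lemma 1 and $\widehat G\succeq0$ suffice. If $k<16s$, interlacing gives $\gamma(16s)\le\lambda_{16s}\le\lambda_{k+1}$. ∎

**Remark:** Compared with the Claim, (11) has no failure probability, has no logarithm in the condition on $m$, and replaces $6+64s/m$ by $3$. It falls short of (6) by the term $\frac{16}{15}D$. This term is not of lower order, since $D\ge\gamma(16s)$, and (10) is the more widely applicable form. Li et al. cite Bickel et al. (2009) for their eigenvalue condition, so one might also read $\gamma(16s)$ as $\rho$. Under that reading, (10) gives (6) up to a factor of two. The next section shows that the Claim is false under both readings. Part (b) is essentially the bound of Yang et al. (2015, Theorem 1) for smooth losses, and (10) has the form of their Theorem 2, where the restricted eigenvalue also has coefficient one.

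## Counterexamples

### Setup

The proof of Theorem 1 does not depend on this section. We use the linear kernel, $\lambda=1/n$ and labels $y_i=1$. Any other labels can be obtained by replacing $(\mathbf x_i,1)$ with $(-\mathbf x_i,-1)$, which affects neither the hypotheses nor the error.

With $\beta=-\alpha$ and $w=\sum_i\beta_i\mathbf x_i$, and with $\widehat K=K$ as in both examples, problem (2) maximizes

$$(1-\tau)\sum_i\beta_i-\frac\mu2\|\beta\|_2^2-\frac12\|w\|_2^2$$

over $[0,1]^n$ for the hinge loss, or over $[0,\infty)^n$ for the squared hinge loss. Problem (1) is the case $\tau=0$. The partial derivatives are

$$r_i=1-\tau-\mu\beta_i-w^\top\mathbf x_i .$$

A feasible $\beta$ is optimal exactly when $r_i<0$ implies $\beta_i=0$ and $r_i>0$ implies that $\beta_i$ is at its upper limit. By strict concavity, all maximizers have the same $w$ and the same $\mu\beta$, hence the same $r_i$.

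We take $k=\operatorname{rank}K$. Then (4) holds, (3) holds for every $\tau\ge0$, and (6) becomes

$$\|\widetilde\alpha_*-\alpha_*\|_2\le\frac{1.5\sqrt s\,\tau}{\mu+2n\gamma(16s)}. \tag{12}$$

Fix any $\delta\in(0,1)$. Both examples satisfy (5), even with $\log n$ in place of $\log d$. In both, the dual solutions are unique and (12) fails for every choice of landmarks.

### Results

We first show that $\gamma(16s)$ alone cannot control the error, even when the landmarks are a small fraction of the data.

**Proposition 1.** *For every $C>0$ and $\theta\in(0,1)$, there is a hinge loss instance with $s=2$, $k=d=33$ and $m\le\theta n$ that satisfies (3)–(5) and whose error exceeds $C$ times the right side of (6).*

*Proof.* Let $z_1,\dots,z_{32}\in\mathbb R^{31}$ be the unit vertices of a regular simplex centered at the origin. Up to scaling, their only linear relation is $\sum_jz_j=0$. For $0\le\varepsilon<1/4$, define 34 points of $\mathbb R\times\mathbb R\times\mathbb R^{31}$:

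$$\mathbf a=(0,\tfrac12,0),\qquad \mathbf b=(2,0,0),\qquad \mathbf c_j=(2+4\varepsilon,-4\varepsilon,z_j).$$

At $\varepsilon=0$ their only relation is $\sum_j\mathbf c_j=32\mathbf b$. It involves 33 points, so any 32 are linearly independent.

*Padding.* To obtain (5), we add points from the open unit ball $\mathcal B$ centered at $(2,2,0)$. Choose $N\ge66/\theta$ points $q_l\in\mathcal B$, any 33 of which are independent. Choose $\sigma>0$ such that $\sum_{l\in J}q_lq_l^\top\succeq2\sigma I$ whenever $|J|=33$. Add $Nt$ copies of each $q_l$, and put

$$n=34+N^2t,\qquad m=34+33Nt .$$

Any $m$ of the points include at least $33Nt$ copies. They therefore include $t$ copies of each of 33 different $q_l$, since otherwise there would be fewer than $32Nt+Nt$ copies.

Now move the copies slightly within $\mathcal B$, one at a time, avoiding finitely many proper subspaces. This gives padding points, independent of $\varepsilon$, with two properties:

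- the padding points among any $m$ points satisfy $\sum\mathbf x_i\mathbf x_i^\top\succeq\sigma tI$;
- at $\varepsilon=0$, any 32 of the $n$ points are independent.

By the first property, every landmark set spans $\mathbb R^{33}$, so $\widehat K=K$. All points have norm at most 4, so for $|\Omega|=m+32$,

$$P^\Omega_{ii}=\mathbf x_i^\top\Big(\sum_{j\in\Omega}\mathbf x_j\mathbf x_j^\top\Big)^{-1}\mathbf x_i\le\frac{16}{\sigma t}.$$

Thus $k\tau_k(m,32)\le16n/(\sigma t)$ stays bounded as $t\to\infty$, while $m$ grows linearly. Fix $t$ so large that $m+32\le\theta n$ and (5) holds with $s=2$ for all $\varepsilon$.

*Solutions.* Let $0<\varepsilon<1/4$ and use $\tau=\varepsilon$ in (2). Consider the following weights, with zero weight on the padding.

| Problem | $\beta_{\mathbf a}$ | $\beta_{\mathbf b}$ | each $\beta_{\mathbf c_j}$ | $w$ |
|---|---|---|---|---|
| (1) | $1$ | $1/4$ | $0$ | $\frac12(1,1,0)$ |
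| (2) | $1$ | $1/8-\varepsilon/2$ | $1/256$ | $\frac{1-\varepsilon}2(1,1,0)$ |

In both rows, $r_i$ is positive at $\mathbf a$, zero at $\mathbf b$ and the $\mathbf c_j$, and negative on $\mathcal B$. So both rows are optimal. They are the only optima, because these signs fix the weights of $\mathbf a$ and of the padding, and $\mathbf b,\mathbf c_1,\dots,\mathbf c_{32}$ are independent for $\varepsilon>0$.

Hence $s=2$ and $\|\widetilde\alpha_*-\alpha_*\|_2\ge1/8$. As $\varepsilon\to0$, continuity and the second property show that $\gamma(32)$ has a positive limit. The right side of (12) therefore tends to zero. ∎

Next, we show that the coefficient 2 in (6) is too large for both losses, even if $\gamma(16s)$ is replaced by $\rho$.

**Proposition 2.** *For either loss and any $\tau\in(0,1)$, there is an instance with $s=1$ that satisfies (3)–(5) and has*

$$n\gamma(16)\ge0.9,\qquad n\rho\ge0.9,\qquad \|\widetilde\alpha_*-\alpha_*\|_2=\frac\tau{1+\mu}>\frac{1.5\tau}{\mu+1.8}.$$

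*Proof.* Let $p$ be a large prime, and let $f$ range over the $p^3$ polynomials of degree at most two over $\mathbb F_p$. Let $z_f\in\{0,1\}^{p^2}$ be the indicator of the graph of $f$, and let $Z$ have columns $z_f$. Two distinct graphs share at most two points, so

$$\|Zu\|_2^2\ge p\|u\|_2^2-2\|u\|_1^2 . \tag{13}$$

Put $\chi_f=\cos(2\pi a_f/p)$, where $a_f$ is the quadratic coefficient of $f$. For a parameter $R>0$, the data are

$$\mathbf x_0=(1,0),\qquad \mathbf x_f=(2+\chi_f/100,\ Rz_f).$$

Thus $n=p^3+1$ and $d=p^2+1$. We take $m=n-16$.

*Coherence.* The row space $V$ of $Z$ contains the all-ones vector. It is orthogonal to $\chi$, because $a_f$ is equidistributed among the graphs through any given point. So the range of $K$ is the orthogonal sum of $\{0\}\times V$ and the line through $(1,\chi/100)$.

The translations $f\mapsto f+f_0$ preserve $V$ and act transitively on its coordinates. The projection onto $V$ therefore has constant diagonal, equal to $\dim V/p^3\le1/p$. Since $\|\chi\|_2^2=p^3/2$, the projection onto the line has diagonal at most $2\cdot10^4/p^3$.

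It follows that $k\tau_k(m,16)=O(p^2)$, so (5) holds with $s=1$ for large $p$, uniformly in $R$. As $\lambda_{k+1}=0$, Lemma 2 with $s=1$ shows that $E$ has zero diagonal. Hence $\widehat K=K$.

*Eigenvalues.* Let $\nu_R$ be the minimum of

$$v^\top Kv=\Big(v_0+2\sum_fu_f+\chi^\top u/100\Big)^2+R^2\|Zu\|_2^2$$

over $v=(v_0,u)$ with $\|v\|_2=1$ and $\|v\|_1\le4$. Both $n\gamma(16)$ and $n\rho$ are at least $\nu_R$.

The choice $v=e_0$ gives $\nu_R\le1$, so every limit point of minimizers as $R\to\infty$ has $Zu=0$. At such a point $\sum_fu_f=0$, and $\|u\|_2^2\le32/p$ by (13). By compactness,

$$\liminf_{R\to\infty}\nu_R\ge\big(\sqrt{1-32/p}-0.04\big)^2 .$$

Thus $\nu_R\ge0.9$ once $p$, and then $R$, is large enough.

*Solutions.* The vector $\beta=\frac{1-\tau}{1+\mu}e_0$ has $r_0=0$. It has $r_f<0$ for all $f$, since $2+\chi_f/100>1+\mu$. So it is the unique maximizer, and the same holds at $\tau=0$. This gives $s=1$ and the stated error. The final inequality holds for both $\mu=0$ and $\mu=1/2$. ∎

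This example also locates the error in the original argument. Here $h$ is a multiple of $e_0$, so $h^\top\widehat Gh=\|h\|_2^2/n$. Lemma 2 of Li et al. (2016) asserts that this quantity is at least $1.8\|h\|_2^2/n$.

## Conclusions

We have shown that the published error bound for the first step of the refined Nyström based kernel SVM is false in general and true for $k<16s$. We have also given a short proof of a corrected bound for all $k$. Under the original coherence assumption, the Nyström approximation lowers the restricted eigenvalue by at most $3\lambda_{k+1}$, whichever training points serve as landmarks. The counterexamples concern the guarantee alone and have no bearing on the reported experiments.
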